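# A Short Proof of Global Convergence for the Scaled Three-Term Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sabi'u, Aremu, Althobaiti and Shah showed that the residuals of their scaled three-term conjugate gradient (STCG) method for constrained monotone equations have lower limit zero. We give a short, self-contained proof. The search direction does not change when its two secant vectors are rescaled together, so after normalization it converges along a subsequence. This replaces the estimates of the conjugate gradient parameter, the direction and the step-length by one passage to the limit. We assume that the mapping is continuous and monotone on $\mathbf R^n$, is Lipschitz on bounded subsets of the feasible set, and has a feasible zero. The free vectors of the method may be those of the original proof or any bounded sequence. Under these assumptions every infinite sequence of iterates converges to a solution.

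**Keywords:** constrained monotone equations; three-term conjugate gradient method; hyperplane projection; global convergence

**MSC:** 90C30; 65H10

## 1. Introduction

Let $\Omega\subseteq\mathbf R^n$ be nonempty, closed and convex. We study the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $F:\mathbf R^n\to\mathbf R^n$ is continuous and monotone, that is,

$$(F(x)-F(z))^T(x-z)\ge 0,\qquad x,z\in\mathbf R^n. \tag{2}$$

Many methods for (1) rest on the hyperplane projection of Solodov and Svaiter [1], which Wang, Wang and Xu [2] extended to convex constraints. They include the conjugate gradient (CG) projection method of Liu and Li [3], the diagonal method of Mohammad [4], and the spectral methods of Hamiss, Alshahrani and Syed [5]. General frameworks appear in Gonçalves and Menezes [6] and in Jin, Wang and Deng [7]. The STCG method of Sabi'u, Aremu, Althobaiti and Shah [8] belongs to this family. It joins the scaling of Birgin and Martínez [9] to the three-term direction of Narushima, Yabe and Ford [10]. The main theorem of [8] states that $\liminf_k\|F(x_k)\|=0$ when $F$ is also Lipschitz continuous.

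The proof in [8] quotes a distance lemma from [3]. It then bounds the scaling parameter, the CG parameter and the direction, and derives a lower bound on the step from the last rejected trial of the line search. The shortest related arguments that we know ([4], Theorem 3.7; [5], Theorem 1; [7], Theorem 4.1) take a limit in the rejected test instead. They still need a uniform descent constant and a bound on the direction, which must be established for each method.

The proof below uses neither these estimates nor a rejected trial. Its main observation is that the STCG direction is a continuous function of normalized data that stay in a compact set. The other ingredients are classical. The distance inequality, and its use to obtain convergence of the whole sequence, come from [1]. The idea that one trial step is accepted throughout a neighbourhood is familiar from the analysis of Armijo rules; see Polak [11]. Both are proved here. Beyond elementary analysis, we use only the non-expansiveness of the projection onto $\Omega$.

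Section 2 recalls the method and Section 3 proves the theorem. Section 4 compares the proof with earlier ones and examines the assumptions. Section 5 concludes.

## 2. The Scaled Three-Term CG Method

Fix $\zeta,\tau>0$ and $\lambda,\sigma\in(0,1)$, and write

$$F_k=F(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=F_{k+1}-F_k+\sigma s_k.$$

Equations (7), (11) and (12) of [8] define the direction by

$$d_{k+1}=-\gamma_{k+1}F_{k+1}+\beta_k\Big(s_k-\frac{F_{k+1}^Ts_k}{F_{k+1}^Tp_k}\,p_k\Big),$$

$$\gamma_{k+1}=\frac{s_k^Ts_k}{y_k^Ts_k},\qquad \beta_k=\frac{(\gamma_{k+1}y_k-s_k)^TF_{k+1}}{y_k^Ts_k}\,F_{k+1}^Tp_k .$$

Here $p_k$ is a free vector, and the convergence proof in [8] takes $p_k=F_{k+1}$. Cancelling $F_{k+1}^Tp_k$ gives

$$d_{k+1}=D(F_{k+1},p_k,s_k,y_k), \tag{3}$$

where

$$D(g,p,s,y)=-\gamma g+\frac{(\gamma y-s)^Tg}{y^Ts}\,\big[(g^Tp)s-(g^Ts)p\big],\qquad \gamma=\frac{s^Ts}{y^Ts}.$$

On the open set $\{y^Ts>0\}$ the function $D$ is continuous, and it satisfies

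$$g^TD(g,p,s,y)=-\gamma\|g\|^2<0\qquad (g\ne0), \tag{4}$$

$$D(g,p,rs,ry)=D(g,p,s,y)\qquad (r>0). \tag{5}$$

Property (4) holds because the bracket is orthogonal to $g$, as in [10]. For (5), note that the rescaling fixes $\gamma$, multiplies the bracket by $r$, and divides its coefficient by $r$.

Let $\alpha(x,d)$ be the largest $t\in\{\zeta\lambda^i:i=0,1,2,\dots\}$ for which

$$-F(x+td)^Td\ \ge\ \tau t\,\|F(x+td)\|\,\|d\|^2. \tag{6}$$

Let $P_\Omega$ be the Euclidean projection onto $\Omega$. It satisfies $\|P_\Omega[x]-P_\Omega[z]\|\le\|x-z\|$ for all $x,z\in\mathbf R^n$.

**Algorithm 1** (STCG [8], with stopping tolerance zero).

- **Step 0.** Choose $x_0\in\mathbf R^n$. Put $k=0$ and $d_0=-F_0$.
- **Step 1.** Stop if $F_k=0$.
- **Step 2.** If $k\ge1$, obtain $d_k$ from (3).
- **Step 3.** Put $\alpha_k=\alpha(x_k,d_k)$ and $m_k=x_k+\alpha_kd_k$.
- **Step 4.** Stop if $m_k$ solves (1). Otherwise put
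$$x_{k+1}=P_\Omega[x_k-q_kF(m_k)],\qquad q_k=\frac{F(m_k)^T(x_k-m_k)}{\|F(m_k)\|^2}.$$
- **Step 5.** Increase $k$ by one and return to Step 1.

As in [8], the convergence theorem concerns infinite sequences of iterates. Along such a sequence all the quotients are defined, so $F(m_k)\ne0$ and $s_k\ne0$. Remark 1 treats finite runs.

## 3. Analysis of the Global Convergence

We make the following assumptions.

- **(A1)** $F$ is continuous and monotone on $\mathbf R^n$, and Lipschitz on each bounded subset of $\Omega$.
- **(A2)** Problem (1) has a solution.
- **(A3)** Either $p_k=F_{k+1}$ for all $k$, or $\{p_k\}$ is bounded.

These cover the setting of the proof in [8], which uses a global Lipschitz constant, a solution, and $p_k=F_{k+1}$. That paper writes (2) only for points of $\Omega$, but the points $m_k$ can leave $\Omega$. Section 4.2 shows that the theorem is false if (2) is required on $\Omega$ alone.

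**Lemma 1.** *Let $F$ be continuous and $F(\bar x)^T\bar d<0$. Then there is $t>0$ such that $\alpha(x,d)$ exists and is at least $t$ for all $(x,d)$ near $(\bar x,\bar d)$.*

**Proof.** At $(\bar x,\bar d)$, inequality (6) is strict for $t=0$. By continuity it is strict for some $t=\zeta\lambda^i$. With this $t$ fixed, it remains strict for $(x,d)$ near $(\bar x,\bar d)$. □

**Lemma 2.** *Let $F$ satisfy (2) and let $x^*$ solve (1). Whenever Algorithm 1 produces $x_{k+1}$,*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\tau^2\|\alpha_kd_k\|^4. \tag{7}$$

**Proof.** Put $w=F(m_k)/\|F(m_k)\|$ and $h=w^T(x_k-m_k)=-\alpha_kw^Td_k$, so that $x_{k+1}=P_\Omega[x_k-hw]$. By (6), $h\ge\tau\|\alpha_kd_k\|^2$. By (2), $w^T(m_k-x^*)\ge0$, that is, $w^T(x_k-x^*)\ge h$. Hence

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*-hw\|^2\le\|x_k-x^*\|^2-2h^2+h^2,$$

and (7) follows. □

**Theorem 1.** *Under (A1)–(A3), every infinite sequence $\{x_k\}$ produced by Algorithm 1 converges to a solution of (1). In particular,*

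$$\lim_{k\to\infty}\|F_k\|=0.$$

**Proof.** Summing (7) shows that $\{x_k\}$ is bounded and that $\alpha_kd_k\to0$. By (A3), $\{p_k\}$ is bounded too. Put

$$u_k=\frac{s_k}{\|s_k\|},\qquad v_k=\frac{y_k}{\|s_k\|}.$$

Since $x_k\in\Omega$ for $k\ge1$, the Lipschitz condition makes $\{v_k\}$ bounded. Monotonicity gives $v_k^Tu_k\ge\sigma$. So, along a subsequence, $(x_{k+1},p_k,u_k,v_k)$ tends to a point $(\bar x,p,u,v)$ with $\bar x\in\Omega$ and $v^Tu\ge\sigma>0$. Along this subsequence, (5) and the continuity of $D$ give

$$d_{k+1}=D(F_{k+1},p_k,u_k,v_k)\ \longrightarrow\ \bar d:=D(F(\bar x),p,u,v).$$

Suppose that $F(\bar x)\ne0$. Then $F(\bar x)^T\bar d<0$ by (4). Thus $\bar d\ne0$, and Lemma 1 gives $\alpha_{k+1}\ge t>0$ for all large $k$ in the subsequence. This contradicts $\alpha_kd_k\to0$.

Therefore $\bar x$ solves (1). By (7) with $x^*=\bar x$, the distances $\|x_k-\bar x\|$ do not increase. A subsequence of them tends to zero, so $x_k\to\bar x$ and $F_k\to0$. □

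**Remark 1.** The same lemmas show when the iteration can continue. If $F_k\ne0$ and $d_k$ is defined, then $F_k^Td_k<0$, so $\alpha_k$ exists by Lemma 1. If also $F(m_k)\ne0$, then (7) gives $s_k\ne0$. Hence $y_k^Ts_k>0$ and $d_{k+1}$ is defined.

The only possible breakdown is therefore $F(m_k)=0$ with $m_k\notin\Omega$, a case that [8] leaves unspecified. Requiring strict inequality in (6) excludes it, and the proofs above apply unchanged to that variant.

## 4. Comparison and Examples

Nothing in this section is needed for Theorem 1.

### 4.1. Comparison with Earlier Proofs

Table 1 lists what each argument requires. The proofs in [4,5,7] concern other directions or an abstract class of directions. To apply them to STCG, one must first supply the estimates in the third and fourth rows.

**Table 1.** Ingredients of the convergence proofs.

| Ingredient | Proof in [8] | Proofs in [4,5,7] | Section 3 |
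|---|---|---|---|
| Termination of the line search | needed | needed | Lemma 1 |
| Decrease of the distance to a solution | quoted | needed | Lemma 2 |
| Descent constant uniform in $k$ | needed | needed | not used |
| Norm estimate for the direction | needed | needed | not used |
| Analysis of the rejected step $\alpha_k/\lambda$ | needed | needed | not used |
| Bound on $F$ at rejected points and explicit step bound | needed | not used | not used |
| Convergent subsequence | not used | needed | needed |

Identity (5) removes the third and fourth rows. Lemma 1 removes the fifth and sixth, because the argument that terminates the line search also controls the steps near the limit point. In exchange, the proof gives no explicit constants.

The inequality $F_k^Td_k\le-\|F_k\|^2$ used in [8] fails whenever $\gamma_k<1$, by (4). For example, $F(x)=x$ gives $\gamma_k=1/(1+\sigma)$. That proof can be repaired by a further estimate, $\gamma_k\ge1/(c+\sigma)$, where $c$ is the Lipschitz constant. Section 3 needs only the sign in (4).

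### 4.2. The Role of the Assumptions

A nonzero constant mapping shows that (A2) cannot be dropped. We now show that monotonicity on $\Omega$ alone is insufficient, and that $p_k$ cannot be completely arbitrary. Take

$$\Omega=\mathbf R\times\{0\},\qquad x_0=(1,0),\qquad F(a,b)=(\eta b,\,a),\qquad \eta=\pm1.$$

For either sign, $F$ is a linear isometry, is monotone on $\Omega$, and vanishes only at $0\in\Omega$.

Write $x_k=(a_k,0)$. Suppose that $a_k>0$ and, if $k\ge1$, that $a_k\ne a_{k-1}$. Then $d_k=(e_k,-\gamma_ka_k)$, where $e_0=0$, $\gamma_0=1$ and, by (3),

$$e_k=\frac{a_k\,F_k^Tp_{k-1}}{\sigma^2},\qquad \gamma_k=\frac1\sigma\qquad(k\ge1).$$

The step $\alpha_k$ exists by Lemma 1. The second coordinate of $m_k$ is $-\alpha_k\gamma_ka_k\ne0$, so $F(m_k)\ne0$, and (6) gives $q_k>0$. Step 4 yields

$$a_{k+1}=a_k(1+\eta\,q_k\alpha_k\gamma_k). \tag{8}$$

**Example 1** (monotonicity only on $\Omega$). Let $\eta=1$ and $p_k=F_{k+1}$. By (8) and induction, the run is infinite and $a_k$ increases. Thus $\|F_k\|=a_k\ge1$ for all $k$.

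**Example 2** (unbounded $p_k$). Let $\eta=-1$. Then $F$ is skew-symmetric, so (A1) and (A2) hold. Choose $p_{k-1}=(0,k\sigma^2/a_k^2)$, which gives $e_k=k$. We have

$$-F(m_k)^Td_k=-F_k^Td_k=\gamma_ka_k^2,\qquad \|F(m_k)\|^2=\|m_k\|^2\ge a_k^2(1+\alpha_k^2\gamma_k^2).$$

Hence $q_k\le\alpha_k\gamma_k/(1+\alpha_k^2\gamma_k^2)$, and (8) gives

$$a_k>a_{k+1}\ge\frac{a_k}{1+\alpha_k^2\gamma_k^2}>0.$$

By induction the run is infinite and $a_k\le1$. For $k\ge1$, (6) gives $a_k^2/\sigma\ge\tau\alpha_ka_kk^2$, so $\alpha_k\le1/(\sigma\tau k^2)$. The product $\prod_k(1+\alpha_k^2\gamma_k^2)$ therefore converges, and $\inf_k\|F_k\|=\inf_ka_k>0$.

## 5. Conclusions

Under (A1)–(A3), global convergence of the STCG method follows from one distance inequality and one convergent subsequence. The argument recovers the theorem of [8], gives convergence of the iterates themselves, and needs the Lipschitz condition only on bounded subsets of $\Omega$. It uses the formula for $D$ only through continuity, the sign in (4) and the invariance (5), so it applies to any direction rule of the form (3) with these three properties.
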